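# On the Generic Reachable Dimension of Temporal Continuous-Time Linear Networks: A Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal network runs through $N$ linear subsystems in a fixed order. When only their zero patterns are known, Zhang, Xia and Wang bound the generic dimension $r$ of the reachable subspace by the maximum size $\lambda$ of a linking in their cascaded dynamic graph. They also show that computing $r$ is at least as hard as verifying structural target controllability. This paper determines how far these two results can be improved, for arbitrary patterns with independent parameters. We prove that $\lambda\le r+k(r-k)$, where $k=\min\{N-1,\lfloor r/2\rfloor\}$, and construct networks attaining every value between $r$ and this bound. In particular, a network with $n=m^2$ states can pass the linking test for reachability with $r=2m-1$, and with no smaller $r$. We then determine the integer relations among the eigenvalues of a generic structured matrix and use them to compute $r$ exactly in randomized polynomial time. Hence the hardness result for structural reachability cannot be raised to NP-hardness unless $\mathrm{NP}=\mathrm{RP}$.

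## 1. Introduction

The links of many networks are active only part of the time, and this can make the networks easier to control [2]. Since link weights are seldom known, one asks what the zero patterns alone imply. For a static network, Lin [3] characterized structural controllability. Hosoe [4] and Poljak [5] expressed the generic dimension of the controllable subspace through cacti and through linkings in a dynamic graph. Linkings also give the answer for temporal networks in discrete time [6].

Continuous time is harder, because the entries of a matrix exponential depend on each other. Following earlier work in [7], Zhang, Xia and Wang [1] replaced each exponential by a matrix with the same pattern and independent entries. If $\bar r$ is the generic rank of the resulting reachability matrix, they proved
$$r\le \bar r\le\lambda . \tag{1}$$
Their Remark 2 reports that $r=\bar r$ is typical in simulations and leaves the difference open. They also reduced structural target controllability to structural reachability. For the former problem, linkings are known not to give an exact criterion [8]. Recent work treats sign herdability of temporal networks [9] and a network-respecting form of target controllability [10]. We know of no earlier sharp error bound for (1), and of no exact polynomial-time algorithm for $r$, even a randomized one.

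This paper makes three contributions. Firstly, we find all possible values of $(n,N,r,\lambda)$. The worst error is quadratic in $r$, and it cannot be avoided by any estimate that uses only the subsystem controllability matrices and the patterns of the exponentials. Secondly, we locate the error: the first inequality in (1) can account for all of it, whereas $\lambda\le2\bar r$ always holds. Thirdly, we compute $r$ in randomized polynomial time. Substituting random weights is not enough for this, since the minors are then transcendental expressions that must be tested for zero. We replace the exponentials by rational matrices that satisfy the same polynomial identities.

Section 2 gives the model, and Section 3 proves three rank lemmas. Section 4 determines the worst case of (1). Section 5 presents the algorithm, and Section 6 concludes. The eigenvalue relations are proved in the Appendix.

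**Notations:** $V=\{1,\dots,n\}$, and $\bar X=V\setminus X$. The submatrix of $M$ with rows $Y$ and columns $X$ is $M(Y,X)$, and $M(Y)$ keeps all columns. The coordinate subspace on $X$ is $\mathbb R^X$. Walks may repeat vertices, while paths may not. Every vertex reaches itself.

## 2. Model description and definitions

During the $i$th time interval, of length $h_i>0$, the state obeys
$$\dot x=A_ix+B_iu_i,\qquad i=1,\dots,N .$$
Each entry of $A_i\in\mathbb R^{n\times n}$ and $B_i\in\mathbb R^{n\times m_i}$ is a fixed zero or a free parameter. All parameters are independent, also across subsystems. The digraph $\mathcal G_i$ has the states and the inputs of subsystem $i$ as vertices, with one edge for each free entry. An input is *dedicated* if it drives one state.

Put $E_i=e^{A_ih_i}$ and $C_i=[B_i,A_iB_i,\dots,A_i^{n-1}B_i]$, and define
$$\mathcal C_1=C_1,\qquad \mathcal C_i=[C_i,\;E_i\mathcal C_{i-1}]. \tag{2}$$
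The columns of $\mathcal C_N$ span the reachable subspace. We write $\operatorname{grank}$ for the maximum rank over all parameters and durations. Minors are entire functions, so this rank is attained almost everywhere. It is unchanged if zero durations or complex values are allowed.

**Definition 1.** The *generic reachable dimension* is $r=\operatorname{grank}\mathcal C_N$. The network is *structurally reachable* if $r=n$.

Let $M_i$ have an independent free entry in position $(v,u)$ whenever state $u$ reaches state $v$ in $\mathcal G_i$, and zeros elsewhere. Replacing $E_i$ by $M_i$ in (2) gives the generic rank $\bar r$.

**Definition 2** [1]. The $i$th *dynamic graph* has vertices $(v,t)_i$, with $1\le t\le n$ for states and $0\le t<n$ for inputs. Each edge $u\to v$ of $\mathcal G_i$ gives the edges $(u,t)_i\to(v,t+1)_i$. The vertices $(v,n)_i$ form the $i$th *terminal layer*.

The *cascaded dynamic graph* (CDG) joins these graphs by an edge $(u,n)_{i-1}\to(v,n)_i$ whenever $u$ reaches $v$ in $\mathcal G_i$. A *linking* is a set of vertex-disjoint paths, and $\lambda$ is the maximum size of a linking from input vertices to the last terminal layer.

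**Lemma 1** (Poljak [5]). *In the $i$th dynamic graph, the maximum size of a linking from the inputs to the terminal layer is $\operatorname{grank}C_i$.*

## 3. Elementary analysis of the generic rank

### 3.1. A cut formula

The first step splits $r$ among the subsystems. It is an instance of the product rule for linking systems [12], made applicable by diagonal changes of coordinates.

**Lemma 2.** *There are sets $X_0,\dots,X_N\subseteq V$, with $X_0=X_N=\emptyset$, such that*
$$r=\sum_{i=1}^N\rho_i,\qquad \rho_i=\operatorname{grank}\,[C_i(\bar X_i),\;E_i(\bar X_i,X_{i-1})].$$
*The same statement holds for $\bar r$, with $M_i$ in place of $E_i$.*

**Proof:** Let $g_i(Y)=\operatorname{grank}\mathcal C_i(Y)$, and let $D$ be invertible and diagonal. Replacing $(A_j,B_j)$ by $(DA_jD^{-1},DB_j)$ for all $j<i$ preserves the patterns and turns $\mathcal C_{i-1}$ into $D\mathcal C_{i-1}$. Thus inserting $D$ in (2) does not change $g_i(Y)$.

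Fix parameters at which all submatrices involved have their generic ranks. Let $P$ be $E_i(Y)$ followed by the quotient map modulo the column space of $C_i(Y)$. By the Cauchy–Binet formula, $\max_D\operatorname{rank}(PD\mathcal C_{i-1})$ is the largest size of a set that indexes both independent columns of $P$ and independent rows of $\mathcal C_{i-1}$. By the matroid intersection theorem [11], this size is
$$\min_X\{\operatorname{rank}P(:,X)+\operatorname{rank}\mathcal C_{i-1}(\bar X)\}.$$
Hence
$$g_i(Y)=\min_X\{\operatorname{grank}[C_i(Y),E_i(Y,X)]+g_{i-1}(\bar X)\}.$$
Apply this for $i=N,\dots,2$, starting from $Y=V$. For $\bar r$, conjugate the matrices $M_j$ as well. $\square$

### 3.2. Subsystems that contribute little rank

The next two lemmas concern one subsystem, whose index is omitted.

**Lemma 3.** *Let $X,X'\subseteq V$, $L=X\setminus X'$ and $O=V\setminus(X\cup X')$. Put*
$$b=\operatorname{grank}[C(\bar X'),E(\bar X',X)]-|L|.$$
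*Then $b\ge\operatorname{grank}C(O)$. Moreover, $b\ge1$ if some vertex of $X\cap X'$ reaches $O$.*

**Proof:** The rows are indexed by $L\cup O$. Setting $h=0$ gives the first claim.

For the second, take a shortest path $v_0,\dots,v_{m+1}$ from $X\cap X'$ to $O$. Each interior vertex lies in $L$ or in $X'\setminus X$. Give the path unit weights, set all other weights to zero, and take $h=1$. We show that $E(L\cup\{v_{m+1}\},L\cup\{v_0\})$ is nonsingular, using the Rolle argument of two-point interpolation [13].

A null vector gives a solution of $\dot x=Ax$ with $x(0)$ supported on $L\cup\{v_0\}$ and $x(1)$ vanishing on $L\cup\{v_{m+1}\}$. The function $x_{v_{m+1}}$ vanishes at both ends of $[0,1]$. Each interior $x_{v_j}$ vanishes at one end, and $\dot x_{v_{j+1}}=x_{v_j}$.

By Rolle's theorem and downward induction, each of $x_{v_{m+1}},\dots,x_{v_1}$ has two distinct zeros in $[0,1]$. The constant $x_{v_0}$ is therefore zero. Since $E(L,L)$ is unit triangular in a suitable order, $x(0)=0$. $\square$

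**Lemma 4.** *If $\operatorname{grank}C(O)\le1$, the dynamic graph has no two disjoint paths from inputs to terminal copies of vertices in $O$.*

**Proof:** Suppose two such paths end at $v$ and $v'$. By the Cayley–Hamilton theorem, rows $v$ and $v'$ of $[B,AB,A^2B,\dots]$ are dependent in every realization. Their entries are weighted counts of walks with a given input and length.

In the system digraph $\mathcal G$, two disjoint paths from inputs to $v,v'$ would give rank two under unit weights. By Menger's theorem, some vertex $w$ meets all walks from inputs to $\{v,v'\}$. Choose such a $w$ at minimum distance from this pair. We have $w\notin\{v,v'\}$, since a path through both vertices would also give rank two.

No other vertex separates $w$ from $\{v,v'\}$, as it would be a closer choice. So there are paths $P,P'$ from $w$ to $v,v'$ that share only $w$. Let $Q$ be a path from an input to $w$. No vertex of $Q-w$ reaches $\{v,v'\}$ while avoiding $w$. Unit weights on $Q\cup P\cup P'$ show that $P$ and $P'$ have equal length. For $u\in P\cup P'$, let $d(u)$ be the number of edges remaining on its path.

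Consider a walk $R$ of positive length from $u\in P\cup P'$ to $u'\in(P\cup P')-w$, with no interior vertex on $P\cup P'$. By symmetry, assume $u'\in P'$. Put unit weights on $Q\cup P\cup P'\cup R$ and zeros elsewhere. Exactly one walk from an input now reaches $v$. Dependence of the two rows forces every such walk to $v'$ to have the same length. Hence $R$ has length $d(u)-d(u')$.

After its last visit to $w$, any walk to $v$ or $v'$ is a concatenation of such walks $R$, so it has exactly $d(w)$ edges left. Both paths in the dynamic graph therefore contain $(w,n-d(w))$, a contradiction. $\square$

## 4. The exact worst case of the CDG bound

**Theorem 1.** *Let $N\ge1$, $1\le r\le n$ and $k=\min\{N-1,\lfloor r/2\rfloor\}$.*

*(a) Every temporal network with $n$ states, $N$ subsystems and generic reachable dimension $r$ satisfies*
$$r\le\lambda\le\min\{n,\;r+k(r-k)\}. \tag{3}$$

*(b) Every integer in this range equals both $\bar r$ and $\lambda$ for some such network with acyclic subsystems and dedicated inputs.*

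### 4.1. Upper bound of the error

**Proof of Theorem 1(a):** In view of (1), and since $\lambda\le n$, only $\lambda\le r+k(r-k)$ needs proof. Take the sets of Lemma 2, and put
$$L_i=X_{i-1}\setminus X_i,\qquad O_i=V\setminus(X_{i-1}\cup X_i),\qquad b_i=\rho_i-|L_i|.$$
Let $s=\sum_i|L_i|$ and $b=\sum_ib_i$, so that $r=s+b$. Every vertex of any $X_i$ belongs to a later $L_j$, because $X_N=\emptyset$. Hence $|X_{i-1}\cup X_i|\le s$, and Lemma 3 gives
$$\operatorname{grank}C_i\le s+b_i. \tag{4}$$

Fix a maximum linking of the CDG. By Lemma 1 and (4), at most $s+b_i$ of its paths start in subsystem $i$. Therefore
$$\lambda\le Ns+b=r+(N-1)s. \tag{5}$$

For a second estimate, assign each path to the first $i$ at which it visits the $i$th terminal layer outside $X_i$. A path assigned to $i$ arrives in $L_i\cup O_i$. Call it *new* if it starts in subsystem $i$. Otherwise it comes from $X_{i-1}$, and we call it *old*. We claim that the number $\lambda_i$ of paths assigned to $i$ satisfies
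$$\lambda_i\le|L_i|+b_i(s+1). \tag{6}$$

*Case $b_i=0$.* By Lemma 3, neither the inputs nor $X_{i-1}\cap X_i$ reach $O_i$. Let $L^+$ be the set of vertices of $L_i$ that they reach. Every assigned path either comes from $L_i\setminus L^+$ or arrives in $L^+$. Disjointness gives $\lambda_i\le|L_i|$.

*Case $b_i\ge1$.* At most $|L_i|$ paths arrive in $L_i$, and at most $s$ old paths arrive in $O_i$. If $b_i=1$, Lemmas 3 and 4 allow at most one new path into $O_i$. If $b_i\ge2$, there are at most $s+b_i$ new paths by (4), and $2s+b_i\le b_i(s+1)$. This proves (6).

Summing (6) gives $\lambda\le r+bs$. Combine this with (5), and put $\kappa=\min\{b,N-1\}$:
$$\lambda\le r+\kappa(r-b)\le r+\kappa(r-\kappa)\le r+k(r-k).\qquad\square$$

### 4.2. Networks attaining the bound

**Proof of Theorem 1(b):** Let $\Lambda$ be the required value, and put $s=r-k$. Choose disjoint sets $S,T_1,\dots,T_k\subseteq V$ with
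$$|S|=s,\qquad 1\le|T_j|\le s+1,\qquad s+\sum_j|T_j|=\Lambda .$$
Fix a hub $v\in S$. Let $H_j$ be the digraph with edges $u\to v$ for $u\in S-v$ and $v\to w$ for $w\in T_j$.

Each of the first $k+1$ subsystems has a dedicated input at every vertex of $S$. Subsystem 1 has $A_1=0$, and subsystem $j+1$ has state digraph $H_j$. Any remaining subsystems are zero.

Let $\xi_j$ be column $v$ of $A_{j+1}$, a vector supported on $T_j$. The subspace
$$\mathbb R^S+\operatorname{span}\{\xi_1,\dots,\xi_k\}$$
contains all input directions and is invariant under every $A_i$. Generically it is spanned by $[C_N,\dots,C_1]$, the value of $\mathcal C_N$ at zero durations. So the generic reachable dimension is $s+k=r$.

Now use $M_i$ in (2). The block $M_{j+1}(T_j,S)$ has all entries free. Its $s$ columns, together with the vector $\xi_j$ from $C_{j+1}$, generically span $\mathbb R^{T_j}$. The matrix $C_{j+1}$ also supplies $\mathbb R^S$, and $M_{j+1}$ only rescales the earlier coordinates $T_1,\dots,T_{j-1}$. By induction, $\bar r=\Lambda$. All other states are isolated, so $\lambda\le\Lambda$, and (1) gives equality. $\square$

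**Example 1.** Take $n=3$ and $N=2$, with one input at state 1 in both subsystems. Let $A_1=0$, and let $A_2$ have the edges $1\to2$ and $1\to3$. Then $r=2$, while $\bar r=\lambda=3$.

The next corollary shows that the information kept in forming $\bar r$ supports no better estimate.

**Corollary 1.** *If $\lambda=n$, then $r\ge2\sqrt{n+1}-2$. For $n=m^2$ with $m\ge2$, this says $r\ge2m-1$. For such $n$, there are two networks with $2m-1$ subsystems and the same matrices $C_i$ and $M_i$, one with $r=2m-1$ and the other with $r=n$.*

**Proof:** The inequality follows from $\lambda\le r+r^2/4$.

For the pair, let $S,T_1,\dots,T_{m-1}$ all have size $m$. Odd subsystems have $A_i=0$ and dedicated inputs on $S$. Even subsystems have no inputs.

In the first network, subsystem $2j$ has digraph $H_j$. After subsystem $2j+1$, the reachable subspace is $\mathbb R^S$ plus one direction in each of $T_1,\dots,T_j$. Hence $r=2m-1$.

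In the second, subsystem $2j$ has the transitive closure of $H_j$. This changes no $C_i$ or $M_i$. Keeping only a perfect matching from $S$ to $T_j$ gives a realization that gains all of $\mathbb R^{T_j}$ in each round. Hence $r=n$. $\square$

### 4.3. Cancellation among linkings costs at most a factor of two

**Proposition 1.** *Every temporal network satisfies $\lambda\le2\bar r$.*

**Proof:** Use Lemma 2 for $\bar r$, and assign paths as in Section 4.1. Fix $i$, and write $X=X_{i-1}$, $X'=X_i$ and $Y=\bar X'$. The matroid union theorem and König's theorem [11] give sets $R\subseteq Y$ and $Q\subseteq X$ with
$$M_i(Y\setminus R,X\setminus Q)=0,\qquad \rho_i=|R|+|Q|+\operatorname{grank}C_i(Y\setminus R).$$
Let $D$ be the set of states that reach $Y\setminus R$. It is closed under state predecessors, and $D\cap X\subseteq Q$.

At most $|R\setminus D|$ assigned paths arrive outside $D$, and at most $|Q|$ old paths arrive in $D$. Apply Lemma 1 after deleting all edges into $V\setminus D$. The number of new paths into $D$ is then at most
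$$\operatorname{grank}C_i(D)\le\operatorname{grank}C_i(Y\setminus R)+|R\cap D|+|Q\cap X'|+|X'\setminus X|.$$
The diagonal of $M_i$ is free, so $X\setminus X'\subseteq R\cup Q$. Thus $|Q\cap X'|\le\rho_i-|X\setminus X'|$. Altogether,
$$\lambda_i\le2\rho_i+|X_i|-|X_{i-1}|.$$
Summing over $i$ proves the claim. $\square$

**Remark 1.** Proposition 6 of [1], as stated in the February 2023 version, bounds the generic dimension of the span of the overall reachable set by a linking in a multi-layer dynamic graph. That bound fails for every $N\ge2$.

Take $n=N+2$, with one input at state 1 in subsystem 1. Let $A_1$ have edges $1\to2\to3$, and let $A_i$ have the edge $2\to i+2$ for $i\ge2$. The vectors $B_1$, $A_1B_1$ and $A_iA_1B_1$ for $1\le i\le N$ generically span $\mathbb R^n$. In the multi-layer graph, however, all paths from inputs to the final copies of states $3,\dots,n$ pass through the vertex $v^1_{1,2}$. A linking therefore has size at most three. Our proofs do not use that proposition.

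## 5. Verifying structural reachability in randomized polynomial time

**Theorem 2.** *Given the patterns of $(A_i,B_i)_{i=1}^N$, a randomized polynomial-time algorithm using exact rational arithmetic returns an integer that never exceeds $r$ and equals $r$ with probability at least $1/2$. Hence structural reachability belongs to $\mathrm{RP}$.*

### 5.1. Relations among generic eigenvalues

Let $A$ be a structured matrix. Consider a strongly connected component $K$ of its digraph that contains a cycle, where loops count as cycles. Let $p_K$ be the greatest common divisor of its cycle lengths, and let $\nu_K$ be the largest number of its vertices covered by disjoint cycles. Both are computable in polynomial time, the latter by weighted matching.

The characteristic polynomial of $A(K,K)$ is $z^{|K|-\nu_K}\pi_K(z)$. Here $\pi_K$ is monic of degree $\nu_K$ and is a polynomial in $z^{p_K}$.

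**Proposition 2.** *There is a set $\mathcal A$ of complex realizations of $A$, of positive Lebesgue measure, with the following properties. The roots $\mu$ of all the $\pi_K$ are nonzero and pairwise distinct. An integer vector $(c_\mu)$ satisfies $\sum_\mu c_\mu\mu=0$ if and only if, on the roots of each $\pi_K$:*

1. *$c=0$, when $K$ has a loop;*
2. *$c$ is constant, when $p_K=1$ and $K$ has no loop;*
3. *$\sum_{\zeta^{p_K}=1}c_{\zeta\mu}\,\zeta=0$ for every root $\mu$, when $p_K>1$.*

**Proof:** See the Appendix. $\square$

### 5.2. A rational substitute for the exponential

Fix $A\in\mathcal A$, with spectral projectors $\Pi_0$ and $\Pi_\mu$. Define
$$E(t,u)=\sum_{j<n}\frac{t^j}{j!}A^j\Pi_0+\sum_\mu u_\mu\Pi_\mu ,$$
so that $e^{hA}=E(h,(e^{h\mu})_\mu)$. Let $\mathcal L$ be the lattice of relations in Proposition 2. Let $\mathbb T$ consist of the vectors $u$ with nonzero entries such that $\prod_\mu u_\mu^{c_\mu}=1$ for all $c\in\mathcal L$. The next fact is classical [14].

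**Lemma 5.** *A polynomial in $(t,u)$ that vanishes on the curve $(h,(e^{h\mu})_\mu)$ vanishes on $\mathbb C\times\mathbb T$.*

**Proof:** Group its monomials $t^ju^c$ by the pair $(j,\sum c_\mu\mu)$. Distinct functions $h^je^{h\alpha}$ are linearly independent, so the coefficients in each group sum to zero. Monomials in one group coincide on $\mathbb C\times\mathbb T$. $\square$

We now parametrize $\mathbb T$ without computing eigenvalues. For a prime $q$, put
$$(\mathcal N_q\varphi)(z)=\varphi(z)^q\Big/\prod_{\eta^q=1}\varphi(\eta z).$$
For each $K$, take a polynomial $\varphi_K$ of degree less than $n$ with free coefficients. In the three cases of Proposition 2, define respectively
$$R_K=\varphi_K,\qquad R_K=\frac{\varphi_K^{\nu_K}}{\prod_{\pi_K(\mu)=0}\varphi_K(\mu)},\qquad R_K=\mathcal N_{q_1}\cdots\mathcal N_{q_l}\varphi_K, \tag{7}$$
where $q_1,\dots,q_l$ are the distinct primes dividing $p_K$.

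**Lemma 6.** *As each $\varphi_K$ ranges over complex polynomials of degree less than $n$ that are nonzero on the roots of $\pi_K$, the vector $(R_K(\mu))_{K,\mu}$ ranges over all of $\mathbb T$.*

**Proof:** The quotient of the integer lattice by $\mathcal L$ embeds in $\mathbb C$ and is therefore torsion-free. Hence $\mathbb T=\exp(\mathcal L^\perp)$, where $\mathcal L^\perp$ is the complex annihilator. By interpolation, the values $\log\varphi_K(\mu)$ are arbitrary. It suffices to check that the linear map induced by (7) on logarithms has image $\mathcal L^\perp$.

In the first case this map is the identity. In the second, its image consists of the vectors with zero sum.

In the third, consider one orbit $\{\zeta\mu:\zeta^p=1\}$. By Galois conjugation, $\mathcal L^\perp$ contains the characters $\zeta\mapsto\zeta^j$ with $\gcd(j,p)=1$. They span it on this orbit, since their number is the degree of the $p$th cyclotomic field. On logarithms, $\mathcal N_q$ kills the $j$th character if $q\mid j$ and multiplies it by $q$ otherwise. The composition thus has the required image. $\square$

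Write $R_K=P_K/Q_K$, with numerator and denominator as produced by (7). Let $F$ be the polynomial of degree less than $n+\sum_K\nu_K$ that solves
$$F\equiv\sum_{j<n}\frac{t^jz^j}{j!}\pmod{z^n},\qquad Q_KF\equiv P_K\pmod{\pi_K}\quad\text{for all }K. \tag{8}$$
This is a square linear system for the coefficients of $F$. Under the conditions of Lemma 6 it is nonsingular, by the Chinese remainder theorem, and $F(A)=E(t,(R_K(\mu)))$.

**Algorithm 1.**

1. For each subsystem, choose independent random integers for the free entries of $A_i,B_i$, for $t$, and for the coefficients of all $\varphi_K$.
2. Solve (8) to obtain $F_i$. If one of these systems is singular, return 0.
3. Return the rank of the matrix $\widehat{\mathcal C}$ obtained from $\mathcal C_N$ by replacing each $E_i$ with $F_i(A_i)$.

**Proof of Theorem 2:** The entries of $\widehat{\mathcal C}$ are rational functions of the variables in Step 1. Let $\hat r$ be its generic rank. The sets in Proposition 2 have positive measure, so both $r$ and $\hat r$ are attained with every $A_i$ in its set.

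For such $A_i$, Lemma 6 shows that every $e^{h_iA_i}$ is a value of $F_i(A_i)$. Hence $\hat r\ge r$. Conversely, a minor that vanishes for all durations vanishes on the product of the sets $\mathbb C\times\mathbb T$, by Lemma 5 applied to one subsystem at a time. Hence $\hat r\le r$. In particular, the output never exceeds $r$.

It remains to bound the cost. The products in (7) can be computed over $\mathbb Q$ by resultants. In the third case, $P_K$ and $Q_K$ together contain at most $\prod_j2q_j\le n^2$ rotated copies of $\varphi_K$. System (8) has at most $2n$ unknowns, and its coefficients have degree $O(n^4)$ in the variables.

By Cramer's rule, the numerator of a nonzero minor of order $r$, multiplied by the determinants of the systems (8), has degree at most some $\Delta=O(Nn^6)$. A nonzero polynomial of degree at most $\Delta$ vanishes with probability at most $1/2$ when its variables are chosen uniformly from $\{1,\dots,2\Delta\}$ [15]. With this choice, all numbers have polynomial bit length and all steps take polynomial time. $\square$

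## 6. Conclusion

For given $r$ and $N$, the largest error of the CDG bound is exactly $k(r-k)$, with $k=\min\{N-1,\lfloor r/2\rfloor\}$. The same number is the largest value of $\bar r-r$, which settles the worst case of the question in Remark 2 of [1]. The exact dimension is nevertheless computable in randomized polynomial time, so structural reachability is not NP-hard unless $\mathrm{NP}=\mathrm{RP}$.

We have not determined the best constant in Proposition 1. Nor have we removed the randomness from Theorem 2. By the reduction in [1], doing so would also give a deterministic test for structural target controllability.

## Appendix

**Proof of Proposition 2:** The listed relations hold because a loopless block has trace zero and the roots of $\pi_K$ are invariant under multiplication by $p_K$th roots of unity. We show that there are no others.

In each component, choose disjoint cycles $\Gamma_1,\dots,\Gamma_m$, of lengths $\ell_1,\dots,\ell_m$, that cover $\nu_K$ vertices. Give one edge $e_i$ of $\Gamma_i$ the weight $x_i^{\ell_i}$ and its other edges weight 1. Give each remaining edge $e$ a weight $y_e$. At $y=0$, the roots are $\omega x_i$ with $\omega^{\ell_i}=1$.

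Choose a base point with $y=0$ at which these roots are nonzero and distinct over all components. On a small ball about it, in the space of all complex realizations, the roots are distinct holomorphic functions. Let $\mathcal A$ consist of the points of the ball at which every valid integer relation holds identically. Its complement in the ball is a countable union of null sets.

An identical relation splits over the components, since their parts depend on disjoint variables and are homogeneous of degree one. We therefore fix one component, with period $p$, and restrict the relation to the weights $(x,y)$.

Let $\mu_i$ be the root equal to $x_i$ at $y=0$. Its Taylor coefficients in $y$ are holomorphic on the connected set of $x$ for which all $\omega x_i$ are distinct and nonzero. They depend on $x_j$, for $j\ne i$, only through $x_j^{\ell_j}$. Substituting $\omega x_i$ for $x_i$ gives a root $\mu_{i,\omega}$. The relation
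$$\sum_{i,\omega}c_{i,\omega}\,\mu_{i,\omega}=0 \tag{9}$$
holds coefficientwise on this whole set.

*Step 1: coefficients of a root.* We derive a series of the hypergeometric kind familiar for roots of polynomials [17].

A *circulation* $f$ is an edge function with equal inflow and outflow $f_v$ at each vertex. Put $|f|=\sum_ef_e$. Let $\tau(f)$ be the sum, over spanning trees directed towards a fixed vertex, of the products of their edge values. For positive integral $f$, the BEST theorem [16] gives the number of closed walks with a marked start that use each edge $e$ exactly $f_e$ times. This number is $|f|\beta(f)$, where
$$\beta(f)=\tau(f)\,\frac{\prod_v(f_v-1)!}{\prod_ef_e!}.$$

Fix $i$ and a positive integral circulation $g$. Write $\ell=\ell_i$, and let $\mathbf 1_i$ be the indicator of $\Gamma_i$. Pair each vertex of $\Gamma_i$ with the cycle edge leaving it. This shows that $\beta(g+\theta\mathbf 1_i)$ equals $\tau(g+\theta\mathbf 1_i)$ times a nonzero rational function of $\theta$ whose zeros and poles are integers. We use this expression for all $\theta$.

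Expand $\mu_i$ in the variables $y_e$ and $x_j^{\ell_j}$, $j\ne i$. Let $\mathsf m_g$ be the monomial whose exponents are the values of $g$ on the corresponding edges. We claim that its coefficient is
$$[\mathsf m_g]\,\mu_i=\frac1\ell\,\beta\Big(g+\frac{1-|g|}{\ell}\mathbf 1_i\Big)\,x_i^{\ell g_{e_i}+1-|g|}. \tag{10}$$

By the binomial expansion, $[\mathsf m_g]\mu_i^k=x_i^kP(k,x_i)$ with $P$ polynomial in $k$. On the spectral subspace complementary to the roots $\mu_{i,\omega}$, the block $A(K,K)$ is nilpotent at the expansion point. Its powers there vanish to an order tending to infinity with $k$. So, for large $k$,
$$\sum_\omega(\omega x_i)^kP(k,\omega x_i)=[\mathsf m_g]\operatorname{tr}A(K,K)^k .$$
The only circulation that can contribute on the right is $g+\theta_k\mathbf 1_i$, with $\theta_k=(k-|g|)/\ell$. It contributes exactly when $\theta_k$ is an integer. The right side is therefore
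$$\frac k\ell\,\beta(g+\theta_k\mathbf 1_i)\sum_\omega(\omega x_i)^{k+\ell g_{e_i}-|g|}.$$
The sequences $\omega^k$ are linearly independent over rational functions of $k$. Comparing the terms with $\omega=1$ and then setting $k=1$ gives (10).

*Step 2: nonvanishing.* For every multiple $d$ of $p$, there is a positive integral circulation $g$ with
$$|g|\equiv d\pmod\ell,\qquad \tau\Big(g+\frac{1-|g|}{\ell}\mathbf 1_i\Big)\ne0. \tag{11}$$
Indeed, the cycle lengths generate the multiples of $p$ modulo $\ell$, so the congruence has a positive integral solution. Adding $\ell$ times any cycle preserves it. Cycles span the circulation space, so these solutions are Zariski dense in that space. The affine map in (11) is onto the hyperplane $|f|=1$, and $\tau$ is positive at the positive points of this hyperplane. This proves (11).

*Step 3: relations within one cycle.* Decompose $\mu_i=\sum_{j\bmod\ell_i}\mu_i^{(j)}$, where $x_i\mapsto\omega x_i$ multiplies $\mu_i^{(j)}$ by $\omega^j$. Put $\hat c_i(j)=\sum_\omega c_{i,\omega}\omega^j$. This substitution fixes the roots belonging to the other cycles. Hence (9) gives
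$$\hat c_i(j)\,\mu_i^{(j)}=0\qquad\text{for }j\not\equiv0\pmod{\ell_i}.$$
If also $j\equiv1\pmod p$, use (11) with $d=1-j$. Then $(1-|g|)/\ell_i$ is not an integer, so (10) is nonzero. It follows that $\mu_i^{(j)}\ne0$ and $\hat c_i(j)=0$.

For $p>1$, this covers every $j\equiv1\pmod p$. Fourier inversion, together with $\mu_{i,\zeta\omega}=\zeta\mu_{i,\omega}$ for $\zeta^p=1$, gives case 3. For $p=1$, it shows that $c_{i,\omega}=c_i$ does not depend on $\omega$.

*Step 4: relations between cycles, for $p=1$.* Put $\sigma_i=\sum_\omega\mu_{i,\omega}$, and suppose that $c_1\ne c_2$. Then
$$(c_1-c_2)\sigma_1=-c_2(\sigma_1+\sigma_2)-\sum_{i\ge3}c_i\sigma_i .$$
The sum of a group of eigenvalues is holomorphic as long as the group stays apart from the rest of the spectrum. Thus each Taylor coefficient of $\sigma_1$ in $y$ extends from the region $|x_1|>\dots>|x_m|>0$ to
$$\min\{|x_1|,|x_2|\}>|x_3|>\dots>|x_m|>0,$$
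read as $x_1x_2\ne0$ when $m=2$. Its Laurent series in $x$ converges absolutely throughout this larger region.

Take $g$ from (11) with $i=1$ and $d=1$. Apply (10) to $g+q\ell_1\mathbf 1_2$ for $q=0,1,2,\dots$. The resulting terms of $\sigma_1$ are a fixed monomial times
$$\beta\Big(g+\frac{1-|g|}{\ell_1}\mathbf 1_1+q(\ell_1\mathbf 1_2-\ell_2\mathbf 1_1)\Big)\,(x_2/x_1)^{q\ell_1\ell_2}.$$
For large $q$, the coefficient is a rational function of $q$. It is not the zero function, because its factorial factors are nonzero rational functions and its factor $\tau$ is nonzero at $q=0$. These terms are unbounded when $|x_2|>|x_1|$, contradicting convergence.

The numbering of the cycles was arbitrary, so all $c_i$ are equal. The relation is then a multiple of the trace, which vanishes identically exactly when $K$ has no loop. This gives cases 1 and 2. $\square$

## References

[1] Y. Zhang, Y. Xia, L. Wang, On the reachability and controllability of temporal continuous-time linear networks: A generic analysis, arXiv preprint, February 2023.

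[2] A. Li, S. P. Cornelius, Y.-Y. Liu, L. Wang, A.-L. Barabási, The fundamental advantages of temporal networks, Science 358 (2017) 1042–1046.

[3] C. T. Lin, Structural controllability, IEEE Trans. Automat. Control 19 (1974) 201–208.

[4] S. Hosoe, Determination of generic dimensions of controllable subspaces and its application, IEEE Trans. Automat. Control 25 (1980) 1192–1196.

[5] S. Poljak, On the generic dimension of controllable subspaces, IEEE Trans. Automat. Control 35 (1990) 367–369.

[6] M. Pósfai, P. Hövel, Structural controllability of temporal networks, New J. Phys. 16 (2014) 123055.

[7] B. Hou, X. Li, G. Chen, Structural controllability of temporally switching networks, IEEE Trans. Circuits Syst. I 63 (2016) 1771–1781.

[8] K. Murota, S. Poljak, Note on a graph-theoretic criterion for structural output controllability, IEEE Trans. Automat. Control 35 (1990) 939–942.

[9] Pradeep M, T. Tripathy, Structural sign herdability in temporal networks: A sufficient condition via $\pi_p$-graphs, arXiv:2609.10785, 2026.

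[10] K. Murota, T. Soma, Quiver semistability and structured Kalman decompositions for networked linear dynamical systems, arXiv:2608.29871, 2026.

[11] K. Murota, Matrices and Matroids for Systems Analysis, Springer, 2009.

[12] A. Schrijver, Matroids and linking systems, J. Combin. Theory Ser. B 26 (1979) 349–369.

[13] G. Pólya, Bemerkung zur Interpolation und zur Näherungstheorie der Balkenbiegung, Z. Angew. Math. Mech. 11 (1931) 445–449.

[14] C. Chevalley, Théorie des groupes de Lie II: Groupes algébriques, Hermann, 1951.

[15] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, J. ACM 27 (1980) 701–717.

[16] T. van Aardenne-Ehrenfest, N. G. de Bruijn, Circuits and trees in oriented linear graphs, Simon Stevin 28 (1951) 203–217.

[17] B. Sturmfels, Solving algebraic equations in terms of $\mathcal A$-hypergeometric series, Discrete Math. 210 (2000) 171–181.
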